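# On the Optimal Decoder of a Single Deletion Channel at Low Deletion Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how closely a uniformly random $q$-ary word of length $n$, for fixed $q\ge2$, can be approximated in expected Levenshtein distance from one output of a deletion channel. The benchmark is the *lazy decoder*, which leaves the output unchanged. For the channel that deletes exactly $k$ symbols, the optimal decoder had been studied for $k\le 2$. We prove a sharp threshold at $k^*=(q\ln2)\,n/\log_q n$. With high probability, the channel output is the unique optimal estimate when $k\le(1-\varepsilon)k^*$, and it is not optimal when $(1+\varepsilon)k^*\le k\le n/2$. Up to a constant factor slightly beyond the threshold, the optimal decoder with high probability only prolongs long runs by one symbol. For the channel with deletion probability $p$, as $n\to\infty$ and then $p\to0$, the optimal expected normalized distance is $p-(1+o(1))G(p)$, where $G(p)$ is an explicit function of order $p\,q^{-(q\ln2)/p}$. A linear-time decoder attains this expression. In the same limit, the best estimate of length exactly $n$ has an expected longest common subsequence with the input of $1-p+(1/q+o(1))p^2\log_q(1/p)$ per symbol.

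## I. Introduction

Recovering a word from copies that have lost some of their symbols is a basic task in DNA-based storage. In the *trace reconstruction problem* [3], one asks how many outputs of a deletion channel are needed for exact recovery; see [4] for recent progress. When only a few outputs are available, the natural goal is a small Levenshtein distance. For random words, Chase and Peres [5] showed that a constant number of outputs achieves any fixed normalized distance. Chen *et al.* [6] showed that $t=O(1/p)$ outputs at deletion probability $p$ give the optimal normalized distance $(pt)^{\Theta(t)}$. Chakraborty, Das, and Krauthgamer [7] analyzed the median of three outputs of an insertion-deletion channel.

The most basic case is that of one output. Returning it unchanged, which is called *lazy decoding*, gives expected normalized distance $p$. Chen *et al.* [8] studied this case for binary decoders that return exactly $n$ symbols. For a random input, they proved that the best expected longest common subsequence, per symbol, lies between $1-p+p^2/2-O(p^3)$ and $1-cp$ for a constant $c>0$, and they asked for sharper results. Their bound places the optimal normalized distance of unrestricted decoders between $cp$ and $p$.

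Bar-Lev *et al.* [2] and Sabary *et al.* [1] asked a finer question: which word should the decoder return? They called the decoder that minimizes the expected distance the *ML\* decoder*, and studied it for the *$k$-deletion channel*, in which a uniformly random set of $k$ positions is deleted. For binary words and $k=1$, they showed that lazy decoding is optimal. For $k=2$, they found that it pays to prolong a run whose length exceeds about $(2-\sqrt2)n$. Their analysis enumerates the possible outputs of the decoder, and the number of cases grows quickly with $k$.

We treat this question for a growing number of deletions, when the input is uniform over all $q$-ary words and $q$ is fixed. Our first main result, Theorem 20, shows that exact optimality of lazy decoding has a sharp threshold at
$$k^*=\frac{(q\ln 2)\,n}{\log_q n}.$$
For $k\le(1-\varepsilon)k^*$, the received word is with high probability strictly better than every other word of any length. For $(1+\varepsilon)k^*\le k\le n/2$, it is with high probability not optimal. The theorem also describes the ML\* decoder on typical outputs for $k\le(1+\eta_0)k^*$, where $\eta_0>0$ is a constant. It adds one symbol to each run longer than $(1+o(1))(q\ln2)n/k$ and makes no other change.

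Our second main result, Theorem 21, determines how much can be gained at a small constant deletion probability. As $n\to\infty$ and then $p\to 0$, the optimal expected normalized distance is
$$p-(1+o(1))\,G(p),\qquad G(p)=\Theta\big(p\,q^{-(q\ln2)/p}\big),$$
with $G$ given explicitly. Thus lazy decoding is optimal to every order in $p$, and the exponentially small correction is known up to a factor $1+o(1)$. A decoder that only prolongs long runs collects asymptotically all of it.

The difficulty is that a decoder may make many interacting edits, and that periodic segments other than runs can also reward an edit. We localize the interactions using a variant of the *self-edit distance* of Cassis, Kociumaka, and Wellnitz [9], together with their principle that two disjoint cheap alignments force a word to be repetitive. A related near-uniqueness of alignments of random words appears in [7]. We also use the standard fact that a cheap alignment contains long error-free stretches whose shifts are periods; see e.g. [10]. The main new step is a potential function on compositions of words, which shows that typical deletion patterns can partly cancel each other only through runs. It allows us to extend the classical triangle-inequality argument for a point of posterior probability above $1/2$ (see e.g. [11]) to a point of much smaller probability.

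Section II sets up the notation, and Section III decomposes the gain of a decoder into local contributions. Section IV settles the problem of [8] for random inputs to second order in $p$. The second-order term has order $p^2\log(1/p)$, which improves both bounds quoted above. Section V analyzes words of length $O(n/k)$. Sections VI and VII prove the two main results, and Section VIII lists open problems.

## II. Definitions and Preliminaries

Let $\Sigma_q=\{0,\dots,q-1\}$ and $[n]=\{1,\dots,n\}$. All constants may depend on $q$. We write $u\preceq v$ if $u$ is a subsequence of $v$, and $\mathsf{LCS}(u,v)$ for the length of a longest common subsequence. The *Levenshtein distance* counts insertions and deletions, so that
$$d(u,v)=|u|+|v|-2\,\mathsf{LCS}(u,v).$$
An *alignment* is an order-preserving matching of equal symbols, and its *cost* is the number of unmatched symbols. A *run* is a maximal block of equal symbols. To *prolong* a run is to add one symbol to it.

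The transmitted word $X$ is uniform over $\Sigma_q^n$, and $y$ is the channel output. The channel $k\text{-}\mathsf{Del}$ deletes a uniformly random set of $k\ge1$ positions. The channel $\mathsf{Del}(p)$ deletes each position independently with probability $p$. A decoder $\mathcal D$ knows the channel and $n$, and it may return any word. Its *expected normalized distance* is $\mathsf P_{\rm err}(\mathcal D)=\mathbb E\,d(X,\mathcal D(y))/n$. A statement made "as $n\to\infty$ and then $p\to0$" applies to both the lower and the upper limit in $n$.

**Definition 1. *The ML\* decoder*** [1]. Let $f_y(z)=\mathbb E[d(X,z)\mid y]$. The decoder $\mathcal D_{\mathsf{ML}^*}$ returns a word $z$ that minimizes $f_y(z)$.

**Definition 2. *The lazy decoder and the run decoder.*** The lazy decoder returns $y$. For $\mathsf{Del}(p)$, the run decoder $\mathcal D_{\rm Run}$ prolongs every run of $y$ whose length exceeds
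$$\rho=\frac{\ln2}{\ln\big(1+\frac{p}{q(1-p)}\big)}-1 .$$

If $k$ symbols were deleted, then $f_y(y)=k$. The next example shows that the absence of long runs does not by itself make $y$ optimal.

**Example 1.** Let $q=k=2$, let $y=0101\cdots$ have length $n-2$, and let $z=0101\cdots$ have length $n$. Every word obtained from $y$ by one insertion is a subsequence of $z$. Hence $d(X,z)\le2$ always, and $X=z$ has positive probability. So $f_y(z)<f_y(y)$. Alternating outputs are therefore an exception to the rule for $k=2$ as stated in [1]. That rule is not used below.

The posterior distribution is well known; see [8, Observation 9].

**Claim 3.** *In both channels, conditioned on $|y|=n-k$, the word $y$ is uniform. Given $y$, the deleted positions form a uniform $k$-subset of $[n]$, and the deleted symbols are independent and uniform.*

*Proof:* Given any set of deleted positions, the retained and the deleted symbols are all independent and uniform. ∎

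We therefore view $X$ as $y$ with $k$ random *insertions*. Append a new end marker $\#$ to $X$, to $y$, and to every candidate $z$. This changes no distance. Now $y$ has $N=n-k+1$ symbols, and we set
$$\mu=\frac kN,\qquad r^*=\frac{q\ln2}{\mu},\qquad A=5q .$$
*Cell* $i$ consists of $y_i$ and the $K_i$ symbols inserted immediately before it. The vector $(K_1,\dots,K_N)$ is uniform over nonnegative integer vectors with sum $k$, and so it is exchangeable. For an interval $I$ of cells, $y_I$ and $X_I$ are the corresponding subwords, and $K(I)=\sum_{i\in I}K_i$.

In the *independent model*, each cell independently receives one uniform symbol with probability $\mu$, and none otherwise. We write $\mathbb E[Z;E]$ for $\mathbb E[Z\mathbf 1_E]$. The following estimates are proved in the Appendix.

**Claim 4.**

1. *We have $\mathbb EK(I)=\mu|I|$ and $\mathbb E[K(I)(K(I)-1)]\le2\mu^2|I|^2$.*
2. *Fix $\tau>0$ and $j\in\{1,2\}$. For every cell $c$ and all sufficiently small $\mu$,*
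$$\sum_{I\ni c}\mathbb E\big[K(I);\,K(I)\ge\max\{\tau|I|,j\}\big]=O_\tau(\mu^j).$$
3. *As $\mu\to0$ and $k\to\infty$, the insertions in any interval of length at most $A/\mu$ are within total variation distance $o(1)$ of the independent model, uniformly in the interval.*

## III. Properties of the Deletion Channel under ML\* Decoding

Fix $y$, a candidate $z$, and an optimal alignment of $y$ with $z$ that matches the end markers. Assign each matched symbol of $z$ to the cell of its partner. Assign each unmatched symbol of $z$ to the cell of the next matched one. This defines a subword $z_I$ for every interval $I$.

An *edit* is an unmatched symbol of $z$ (an insertion) or of $y$ (a deletion). Let $m(I)$ be the number of edits in $I$. Optimality of the alignment gives $d(y_I,z_I)=m(I)$.

**Definition 5. *The saving of an interval.*** The saving of $I$ is
$$\Delta(I)=K(I)+m(I)-d(X_I,z_I)=2\big(\mathsf{LCS}(X_I,z_I)-\mathsf{LCS}(y_I,z_I)\big).$$
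The interval is *irreducible* if $\Delta(I)>0$ and $\Delta(I)>\Delta(I')+\Delta(I'')$ for every partition of $I$ into two nonempty intervals.

The definition and the triangle inequality give
$$f_y(z)=k+d(y,z)-\mathbb E\Delta([N]),\qquad 0\le\Delta(I)\le2\min\{K(I),m(I)\}.\tag{1}$$
Since alignments can be concatenated, the saving is *superadditive*: disjoint subintervals of $J$ have total saving at most $\Delta(J)$.

**Definition 6. *The self-distance*** (cf. [9]). For a word $w$, let $\sigma(w)=|w|-t$, where $t$ is the largest number of pairs in an alignment of $w$ with itself that matches no position to itself.

The next claim is proved in the Appendix.

**Claim 7.**

1. *A run has self-distance $1$. If intervals $I_1,\dots,I_s$ cover an interval $J$, then $\sigma(y_J)\le\sum_t\sigma(y_{I_t})$.*
2. *For every $\delta\in(0,1)$ there is $\gamma=\gamma(\delta)\in(0,1/2)$ such that, for uniform $y$ and every interval $I$,*
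$$\Pr\{\sigma(y_I)\le\gamma|I|\}\le q^{-(1-\delta)|I|}.$$

**Lemma 8.** *Every interval $J$ contains a family of disjoint irreducible intervals whose savings sum to $\Delta(J)$. Every irreducible interval $I$ satisfies $K(I)\ge1$, $m(I)\ge1$, and*
$$\sigma(y_I)\le K(I)+m(I).$$

*Proof:* If $\Delta(J)=0$, take the empty family. If $\Delta(J)>0$ and $J$ is not irreducible, split it into two intervals with the same total saving, and use induction.

Let $I$ be irreducible. The first two bounds follow from (1). Suppose that the edits in $I$ are $a$ insertions and $b$ deletions. An optimal alignment of $X_I$ with $z_I$ has at least $|I|-b+1$ pairs. Discard the at most $K(I)+a$ pairs that involve an inserted symbol.

Every remaining pair matches a copy of some $y_i$ with a copy of some $y_j$. If $i=j$, the alignment splits after cell $i$, so $i$ must be the last cell of $I$. Discarding this one pair, if it exists, leaves at least $|I|-K(I)-a-b$ pairs with $i\ne j$. ∎

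We call such a family a *decomposition* of $J$.

## IV. Decoders of Length $n$

We begin with a first-order bound on the saving. It solves the problem for decoders of length $n$, and it will also cover small $k$ in Theorem 20.

**Lemma 9.** *Fix $\gamma\in(0,1)$. Let $\mu$ be sufficiently small, and let $\Lambda\ge1$ satisfy $\mu\Lambda^2\le1$. Let $B_\Lambda(y)$ count the cells that lie in an interval $I$ with $|I|\ge\Lambda$ and $\sigma(y_I)\le\gamma|I|$. If the edits of $z$ are $a$ insertions and $b$ deletions, then*
$$\tfrac12\mathbb E\Delta([N])\le\mu\Lambda\Big(\frac aq+b\Big)+O_\gamma\big(\mu(a+b)\big)+\mu B_\Lambda(y).$$

*Proof:* Mark the cells counted by $B_\Lambda(y)$, and the cells of every interval with $m(I)\ge\gamma|I|/4$. A minimal subfamily of the latter intervals with the same union covers no cell three times. Hence at most $B_\Lambda(y)+8(a+b)/\gamma$ cells are marked. Take a decomposition of $[N]$, recall that $\Delta(I)/2\le K(I)$, and divide its members into three cases.

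**Case 1: all cells of $I$ are marked.** These intervals contribute at most $\mu$ per marked cell in expectation.

**Case 2: $K(I)\ge\gamma|I|/4$.** Each such interval contains an edit. By Claim 4(2), they contribute $O_\gamma(\mu(a+b))$.

**Case 3: the remaining intervals.** Such an interval contains an unmarked cell, so $m(I)<\gamma|I|/4$. Lemma 8 then gives $\sigma(y_I)\le\gamma|I|/2$.

For a cell $c$ with an edit, let $J_c$ be the union of all intervals $I'\ni c$ that contain an unmarked cell and satisfy $\sigma(y_{I'})\le\gamma|I'|/2$. It does not depend on $X$. If $J_c$ is nonempty, two of these intervals cover it, so $\sigma(y_{J_c})\le\gamma|J_c|$. Since it contains an unmarked cell, $|J_c|<\Lambda$. Every interval $I$ of Case 3 lies in $J_c$ for each edited cell $c\in I$.

The intervals with $K(I)\ge2$ contribute at most $\mathbb E[K(J_c)(K(J_c)-1)]\le2\mu^2\Lambda^2\le2\mu$ per edit. The intervals that contain a deletion contribute at most $\mu\Lambda$ per deletion.

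In every other interval, $K(I)=1$ and $y_I\preceq z_I$, so a positive saving means that $X_I\preceq z_I$. By counting symbols, the symbol inserted in $X_I$ equals one of the symbols inserted in $z_I$. For a symbol inserted by $z$ in cell $c$, the expected number of equal symbols inserted by $X$ in $J_c$ is at most $\mu\Lambda/q$. Adding the contributions proves the lemma. ∎

**Theorem 10.** *For $k\text{-}\mathsf{Del}$, as $k/n\to0$, the minimum expected distance over all decoders that return words of length $n$ is*
$$2k-\Big(\frac2q+o(1)\Big)\frac{k^2}{n}\log_q\frac nk .$$
*Prolonging the $k$ longest runs attains this expression. For $\mathsf{Del}(p)$, as $n\to\infty$ and then $p\to0$, the maximum of $\mathbb E\,\mathsf{LCS}(X,\mathcal D(y))/n$ over these decoders is*
$$1-p+\Big(\frac1q+o(1)\Big)p^2\log_q\frac1p .$$

*Proof:* Fix $\delta\in(0,1/3)$, and take $\gamma=\gamma(\delta)$ and $\Lambda=\lceil(1+3\delta)\log_q(1/\mu)\rceil$. By Claim 7,
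$$\mathbb EB_\Lambda(y)\le N\sum_{\ell\ge\Lambda}\ell q^{-(1-\delta)\ell}=O(N\Lambda\mu^{1+\delta})=o(k).$$
A candidate of length $n$ has $a=k+b$. By (1) and Lemma 9,
$$f_y(z)\ge2k-\frac{2k\mu\Lambda}{q}-O_\delta(k\mu)-2\mu B_\Lambda(y)+b\big(2-O_\delta(\mu\Lambda)\big).$$
The last term is nonnegative. Averaging over $y$ and letting $\delta\to0$ gives the lower bound.

For the upper bound, let $r=\lfloor(1-\delta)\log_q(1/\mu)\rfloor$ and split $y$ into blocks of length $r+1$. Each block independently has the form $\beta\alpha^r$, with $\beta\neq\alpha$, with probability at least $q^{-r}$. The expected number of such blocks is $\Omega(k\mu^{-\delta}/r)$. By Chebyshev's inequality, $y$ has at least $k$ runs of length at least $r$ with probability $1-o(1)$.

A prolonged run of $\alpha$'s has saving $2$ whenever $X$ inserts $\alpha$ in one of its cells. By Claim 4(1), for a run of length at least $r$ this has probability at least $(r\mu-r^2\mu^2)/q$. Superadditivity gives expected saving at least $(2-o(1))kr\mu/q$. If $y$ has fewer than $k$ runs, the decoder returns any supersequence of length $n$, at distance at most $2k$. Let $\delta\to0$.

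For $\mathsf{Del}(p)$, condition on $k$, use $k/n\to p$ in probability, and note that $\mathsf{LCS}=n-d/2$ for words of length $n$. ∎

For $k=1$, this decoder is the embedding number decoder of [1].

## V. The ML\* Decoder on Short Words

From now on, $\gamma=\gamma(1/4)$ is the constant of Claim 7. In the lemmas of this section and the next, $\mu$ is sufficiently small and $k$ is sufficiently large. The notation $o(1)$ refers to $\mu\to0$ and $k\to\infty$, uniformly in the words involved.

A word $u$ is *short* if $|u|\le A/\mu$. Let $X_u$ be $u$ with random insertions distributed as in $|u|$ cells of $X$, and let $f_u(v)=\mathbb E\,d(X_u,v)$. A run is *large* if its length is at least $\frac34r^*$. Our goal is to show that, unless the long runs of $u$ have total length noticeably above $r^*$, the only useful change to $u$ is to prolong a large run.

### A. Scattered Insertions

Let $M\ge2$ be an integer, $Q=4M$, $g\ge4Q$ an integer, and $H=Qg$. A *patch* of $u$ is an inclusion-maximal interval on which $u$ has a period at most $Q$. It is *wide* if its length is at least $g$.

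By the theorem of Fine and Wilf [12], a word of length at least $a+b$ with periods $a$ and $b$ has period $\gcd(a,b)$. This has two consequences. Distinct patches share fewer than $2Q$ cells. Also, if a subinterval of a patch has length at least $2Q$ and a period $a\le Q$, then the minimal period of the patch divides $a$.

The *composition* of a word is the vector of its symbol counts. We write $\mathbf e_\alpha$ for the composition of the single symbol $\alpha$.

**Definition 11. *Smooth cells and scattered insertions.*** A cell $c$ is *smooth* if its neighborhood $[c-H,c+H]$ lies in $[2,|u|]$ and is contained in every wide patch that meets it. If such a patch exists, it is unique, and $\pi_c$ denotes the composition of one minimal period of it. Otherwise $\pi_c=0$. A set of insertions is *scattered* if it has at most $M$ members, and they lie in smooth cells at pairwise distance more than $2H$.

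**Lemma 12.** *Fix $\xi\in(0,1)$ and an integer $h$. For every short word $u$, one can choose $M$ and $g\ge h$ with the following property. For every set $S$ of at most $M$ cells, with probability at least $1-\xi$ in the independent model, the insertions are scattered and at distance more than $2H$ from $S$.*

*Proof:* Take $M=\lceil4A/\xi\rceil$. More than $M$ insertions occur with probability at most $\xi/4$.

No cell lies in three patches of length at least $4Q$, since the middle one would be covered by its overlaps with the other two. Hence, if $\nu(g)$ counts the patches of length at least $g$, then $\sum_{g\ge4Q}\nu(g)\le2|u|$. The harmonic series diverges, so some $g\ge\max\{h,4Q\}$, bounded in terms of $\xi$ and $h$ only, satisfies
$$g\,\nu(g)\le\frac{\xi|u|}{24QA}.$$

A cell that is not smooth is near an end of $u$, or within distance $H$ of an endpoint of a wide patch. There are at most
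$$2H+1+(4H+2)\nu(g)\le2H+1+\frac{\xi|u|}{4A}$$
such cells. They receive an insertion with probability at most $\xi/4+O(\mu)$. Since $H$ is bounded, the probability that an insertion lies within $2H$ of another insertion or of $S$ is $O(\mu)$. ∎

The next lemma is the combinatorial core of the paper.

**Lemma 13.** *Let $x$ be obtained from $u$ by scattered insertions.*

1. *Let $x'$ also be obtained from $u$ by scattered insertions, all at distance more than $2H$ from those of $x$. Suppose that $x$ never inserts a symbol $\alpha$ in a cell of a run of $\alpha$'s of length at least $g$. Then*
$$d(x,x')=d(x,u)+d(u,x').$$
2. *If $\alpha\ne\beta$, then $\alpha\beta u\not\preceq x$.*

*Proof:* Part 2 is trivial for empty $u$. Otherwise, in part 2 put $x'=\alpha\beta u$, viewed as two insertions in cell $1$. Suppose that either assertion fails. Then an optimal alignment of $x$ with $x'$ has cost less than $2M$. Read it from left to right. Each step either matches two symbols or skips one symbol at cost $1$.

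At any point, let $U$ be the composition of the part of $x$ read so far, minus that of the part of $x'$ read so far. A match leaves $U$ unchanged, and a skip changes it by a signed unit vector. Let $i$ and $j$ be the numbers of original symbols of $u$ read in $x$ and in $x'$. Let $V$ be the composition of $u_{[i]}$ minus that of $u_{[j]}$. Then
$$V=U-\big(\text{composition of the insertions read in }x\big)+\big(\text{composition of the insertions read in }x'\big).\tag{2}$$
The vector $V$ is always coordinatewise nonnegative or coordinatewise nonpositive. It is zero at the start and at the end. Moreover, $|i-j|=\|V\|_1<Q$.

Consider an insertion in a smooth cell $c$. Fewer than $2M$ skips occur while $x$ reads its $H-2Q$ symbols in the cells $[c-H+Q,c-Q-1]$. So this part of the alignment contains $g$ consecutive matches. Since $|i-j|<Q$, their partners in $x'$ lie in the cells $[c-H,c-1]$, where there are no insertions.

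If $i\ne j$ on this stretch, then $|i-j|$ is a period of an interval of length at least $g$ in the neighborhood of $c$. That interval lies in a wide patch, which contains the neighborhood, and whose minimal period divides $|i-j|$. Hence, at the start of the stretch, $V$ is an integer multiple of $\pi_c$. This also holds if $i=j$. The same argument applies to the cells $[c+Q+1,c+H-Q]$.

We have found a *segment* of the alignment that reads the insertion at $c$ and no other insertion, with $V\in\mathbb Z\pi_c$ at both ends. Segments of different insertions are disjoint. Write the change of $V$ over the segment as $t\pi_c$, with $t\in\mathbb Z$.

**Part 1.** For $V\ge0$, define
$$\Phi(V)=\max\{0,\;2\|V\|_\infty-\|V\|_1\},\qquad\Phi(-V)=-\Phi(V).$$
On the nonnegative orthant, $\Phi$ is a maximum of linear forms with coefficients in $\{0,\pm1\}$, so it is $1$-Lipschitz for $\|\cdot\|_1$. Since $|\Phi(V)|\le\|V\|_1$, it is $1$-Lipschitz on the union of the two orthants. Over a segment, $\Phi(V)$ changes by $t\Phi(\pi_c)$.

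Let $\alpha$ be the symbol inserted at $c$. By (2), the segment costs at least $\|t\pi_c\pm\mathbf e_\alpha\|_1$, with the plus sign for an insertion of $x$ and the minus sign for one of $x'$. We claim that
$$\|t\pi_c\pm\mathbf e_\alpha\|_1\ge1-t\Phi(\pi_c).\tag{3}$$
This is clear if $t\pi_c=0$. Otherwise there are three cases.

- Suppose $\pi_c$ has at least two nonzero coordinates. Then $\|\pi_c\|_1\ge\Phi(\pi_c)+2$. The left side is at least $|t|\,\|\pi_c\|_1-1\ge1+|t|\Phi(\pi_c)$.
- Suppose $\pi_c=\mathbf e_\beta$ with $\beta\neq\alpha$. The left side equals $1+|t|$.
- Suppose $\pi_c=\mathbf e_\alpha$. By the hypothesis, the insertion belongs to $x'$. The left side equals $|t-1|\ge1-t$.

Outside the segments, $U$ and $V$ change equally, so the cost is at least the decrease of $\Phi(V)$. Add these bounds to (3). The changes of $\Phi$ sum to zero, so the total cost is at least the total number of insertions. The reverse bound is the triangle inequality. Hence part 1 cannot fail.

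**Part 2.** Since $x'\preceq x$, only symbols of $x$ are skipped, and $U$ never decreases in any coordinate. At the start of the first segment, (2) gives $V\ge\mathbf e_\alpha+\mathbf e_\beta$.

Whenever this inequality holds at the start of a segment, $\pi_c$ has at least two nonzero coordinates. By (2), the change $t\pi_c$ has at most one negative coordinate, so $t\ge0$. Between segments and after the last one, $V$ does not decrease. The inequality therefore persists to the end, where $V=0$. This is a contradiction. ∎

### B. The Optimal Output

**Lemma 14.** *There are constants $\eta,\kappa\in(0,1/4)$, depending only on $q$, such that the following holds for every fixed $h\ge2$. Let $u$ be a short word whose runs of length at least $h$ have total length at most $(1+\eta)r^*$. If $v$ is neither $u$ nor $u$ with one large run prolonged, then*
$$f_u(v)\ge f_u(u)+\kappa\,d(u,v).$$

*Proof:* Let $m=d(u,v)\ge1$ and $s(x)=d(x,u)-d(x,v)$. Then $|s|\le m$ and $f_u(u)-f_u(v)=\mathbb Es(X_u)$. The triangle inequality gives $s(x)\le2d(x,u)-m$. If $m\ge4A$, then $\mathbb Es\le2A-m\le-m/2$, which suffices.

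Assume that $m<4A$, and work first in the independent model. Set
$$\omega=\tfrac12e^{-A},\qquad\eta=\frac{\omega}{200A},\qquad\xi=\frac{\omega}{800A}.$$
The probability of no insertion is at least $\omega$. Let $\lambda$ be $\mu/q$ times the total length of the runs of length at least $h$, so that $\lambda\le(1+\eta)\ln2$. Let $E$ be the event that no such run receives its own symbol in any of its cells. Then $\Pr(E)\ge e^{-\lambda}-\xi$.

Choose $M$ and $g$ by Lemma 12. Let $x'$ maximize $s$ among the words obtained from $u$ by scattered insertions, and put $\theta=\max\{0,s(x')\}$. Define $s^*=-\theta$ on $E$ and $s^*=\theta$ off $E$.

Suppose that the insertions of $x$ are scattered and at distance more than $2H$ from those of $x'$. Then $s(x)\le\theta$. If $E$ also holds, Lemma 13(1) gives
$$d(x,v)+d(x',v)\ge d(x,x')=d(x,u)+d(x',u),$$
that is, $s(x)\le-s(x')$. Together with $s(x)\le\theta$, this gives $s(x)\le-\theta$. By Lemma 12, $s\le s^*$ with probability at least $1-\xi$. Both functions are integer-valued and bounded by $m$ in absolute value, so
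$$\mathbb Es\le\theta(1-2e^{-\lambda})+4m\xi-\Pr\{s<s^*\}.\tag{4}$$
The first term is at most $4A\eta=0.02\omega$, and the second is at most $0.02\omega$. We consider three cases.

**Case 1: $\theta<m$.** With no insertion, $s=-m<s^*$. So $\Pr\{s<s^*\}\ge\omega$.

**Case 2: $\theta=m$ and $\lambda\le0.6$.** The first term of (4) is at most $-0.09$.

**Case 3: $\theta=m$ and $\lambda>0.6$.** Suppose that $x\ne v$ has exactly one insertion and that $E$ fails. Then $s(x)\le0<s^*$. The condition $x\neq v$ excludes at most one run, which is not large. Hence
$$\Pr\{s<s^*\}\ge\omega\big(\lambda-\tfrac34\ln2\big)\ge0.08\,\omega.$$

In all cases $\mathbb Es\le-0.04\omega$. By Claim 4(3), $\mathbb Es(X_u)\le-0.03\omega$ under the true distribution. Take $\kappa=0.03\omega/(4A)$. ∎

The last lemma of this section will bound the chance that insertions outside a run make its prolongation useful. Let $T(u)$ be the largest $\ell\ge0$ for which $\sigma(u_{[\ell]})\le\gamma\ell$.

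**Lemma 15.** *For every short word $u$ and symbols $\alpha\neq\beta$,*
$$\Pr\{\alpha\beta u\preceq X_u\}\le o(1)\cdot\min\{1,\mu(T(u)+1)\}.$$

*Proof:* The probability is $o(1)$ by Lemma 12, Lemma 13(2), and Claim 4(3).

For a second bound, apply Lemma 8 to $u$ and $z=\alpha\beta u$, whose two edits lie in cell $1$. The event implies that some irreducible prefix $I$ has saving $4$. Thus $K(I)\ge2$ and $\sigma(u_I)\le K(I)+2\le2K(I)$. Either $|I|\le T(u)$ or $K(I)>\gamma|I|/2$. By Claim 4(1) and (2), the probability is $O(\mu^2(T(u)+1)^2)$. The geometric mean of the two bounds is $o(1)\,\mu(T(u)+1)$. ∎

## VI. The $k$-Deletion Channel

We now pass from short words to the whole channel output. Let $L=\lceil2r^*\rceil$, so that words of length at most $3L$ are short. For a set $\mathcal R$ of runs of $y$, let $y^{\mathcal R}$ be the word obtained by prolonging each of them.

**Definition 16. *Exceptional cells.*** An interval $I$ is *repetitive* if $|I|\ge L$ and $\sigma(y_I)\le\gamma|I|$. It is *crowded* if $|I|\le3L$ and the runs of $y_I$ of length at least $h$ have total length more than $(1+\eta)r^*$. A cell is *exceptional* if it lies in an interval of either kind. The number of exceptional cells is $B(y)$.

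We fix $h$ by the following claim, which is proved in the Appendix.

**Claim 17.** *There is a constant $h$ such that $\mathbb EB(y)\le Nq^{-(1+\eta/2)r^*}$.*

### A. Reduction to Prolonging Runs

**Lemma 18.** *For every $y$ and $z$, there is a set $\mathcal R$ of large runs of $y$ such that*
$$f_y(z)\ge f_y(y^{\mathcal R})+\frac\kappa2\,d(z,y^{\mathcal R})-B(y).$$

*Proof:* We cut $y$ into short windows, at places that irreducible intervals rarely cross, and undo the unwanted edits in each window. Fix an integer $M\ge192A^2/\kappa$, and let $\tau=\gamma\kappa/32$.

**Step 1: choosing the cuts.** A *cut* is a boundary between two consecutive cells. An interval *crosses* it if it contains both cells. Divide $[N]$ into consecutive blocks of length $L$ and a remainder. For every even-numbered full block $J$, let $J^+$ consist of the cells within distance $L$ of $J$. Choose a cut inside $J$ such that:

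1. No large run crosses it.
2. If $m(J^+)\le M$, then no interval $I\subseteq J^+$ with $m(I)\ge1$ and $\sigma(y_I)\le2M$ crosses it.

If there is no such cut, choose any cut inside $J$ and call it *faulty*. In that case $J$ is covered by at most four large runs and at most $2M$ intervals of self-distance at most $2M$. Indeed, for each edited cell it is enough to keep two of the intervals in condition 2 that contain it, one reaching furthest left and one reaching furthest right. Thus $\sigma(y_J)\le4M^2+4\le\gamma L$, and $J$ is repetitive. So there are at most $B(y)/L=O(\mu B(y))$ faulty cuts.

The cuts depend only on $y$ and $z$. They divide $[N]$ into *windows* of length at most $3L$, and every window but the last has length at least $L$. Each $J^+$ lies in the two windows next to its cut.

A window $W$ is *good* if $z_W$ is $y_W$, or is $y_W$ with one of its large runs prolonged. Otherwise it is *bad*. Let $m_0$ be the total number of edits in bad windows. There are at most $m_0$ bad windows. A cut is *used* if it borders a bad window. A good window has at most one edit, so
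$$\sum_{\text{used cuts}}\big(1+m(J^+)\big)\le6m_0.\tag{5}$$

**Step 2: the cost of cutting.** Take a decomposition of $[N]$. Let $S$ be the total saving of its members that cross a used cut. At most one member crosses any given cut. We bound $\mathbb ES$ using $\Delta(I)\le2K(I)$.

First consider members of length less than $L$. One that crosses the cut in $J$ lies in $J^+$, so its expected contribution is at most $2\mathbb EK(J^+)\le2A$. For the faulty cuts, this totals $O(\mu B(y))$. If $m(J^+)>M$, it is at most $2A\,m(J^+)/M$. For any other cut, condition 2 and Lemma 8 force $K(J^+)>M$, and
$$\mathbb E\big[2K(J^+);K(J^+)>M\big]\le\frac2M\,\mathbb E\big[K(J^+)(K(J^+)-1)\big]\le\frac{4A^2}M .$$
By (5), these members contribute at most $24A^2m_0/M+O(\mu B(y))\le\kappa m_0/8+O(\mu B(y))$.

Now consider members of length at least $L$. The repetitive ones contribute at most $2\mu B(y)$. Those with $K(I)\ge\tau|I|$ contribute $O(\mu^2)$ per used cut, by Claim 4(2), and hence at most $\kappa m_0/8$ in total.

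Every other such member satisfies $K(I)<\tau|I|$ and, by Lemma 8, $K(I)+m(I)>\gamma|I|$. Good windows account for at most $|I|/L+2\le\gamma|I|/4$ of its edits. So more than $\gamma|I|/2$ of its edits lie in bad windows, and its saving is at most $4\tau/\gamma=\kappa/8$ per such edit. The members are disjoint, so this contribution is at most $\kappa m_0/8$. Altogether,
$$\mathbb ES\le\frac\kappa2m_0+O(\mu B(y)).\tag{6}$$

**Step 3: undoing the edits.** Let $z'$ be obtained from $z$ by replacing $z_W$ with $y_W$ in every bad window. The used cuts divide $[N]$ into pieces $P$, each of which is a bad window or a union of good windows. By superadditivity,
$$d(X,z)\ge\sum_Pd(X_P,z_P)-S,\qquad d(X,z')\le\sum_Pd(X_P,z'_P).$$
Therefore
$$f_y(z)-f_y(z')\ge\sum_{W\text{ bad}}\big(f_{y_W}(z_W)-f_{y_W}(y_W)\big)-\mathbb ES .$$
If $W$ is not crowded, its term is at least $\kappa m(W)$ by Lemma 14. If it is crowded, all its cells are exceptional, and its term is at least $m(W)-2\mu|W|$ by the triangle inequality. With (6),
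$$f_y(z)-f_y(z')\ge\frac\kappa2m_0-O(\mu B(y)).$$

The word $z'$ is obtained by adding symbols to large runs of $y$. A run receives more than one symbol only if it crosses faulty cuts, and it receives at most one extra symbol per such cut. Removing the extra symbols gives a word $y^{\mathcal R}$ with $d(z',y^{\mathcal R})=O(\mu B(y))$. Finally, $d(z,z')\le m_0$, the function $f_y$ is $1$-Lipschitz, and $O(\mu B(y))\le B(y)$ for small $\mu$. ∎

### B. The Value of One Run

Let $R$ be a run of $\alpha$'s, and let $\widehat R$ consist of its cells and the next cell. We say that $R$ is *hit* if $X$ inserts $\alpha$ in a cell of $\widehat R$. Let $P_R$ be the probability of this event.

Let $u^+$ consist of the $L$ symbols of $y$ after $\widehat R$. Let $u^-$ consist of the $L$ symbols before the left neighbor of $R$, in reverse order, followed by $\#$. Near the ends of $y$, take as many symbols as exist. Put $T_R=\max\{T(u^+),T(u^-)\}$.

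**Lemma 19.** *Let $R$ be a large run such that $\widehat R$ has no exceptional cell. Then $|R|<L$, and for every set $\mathcal R$ of other large runs,*
$$\big|f_y(y^{\mathcal R\cup\{R\}})-f_y(y^{\mathcal R})-(1-2P_R)\big|\le o(1)\cdot\min\{1,\mu(T_R+1)\}.$$

*Proof:* A run of length at least $L$ is repetitive, so $|R|<L$. No other large run comes within distance $L$ of $\widehat R$, since the two runs would create a crowded interval that meets $R$.

Place the edit of each prolonged run in its first cell. For both candidates, every interval of length at least $L$ has $m(I)\le1+4|I|/(3r^*)\le\gamma|I|/2$. Such an interval that meets $\widehat R$ is not repetitive, so it can be irreducible only if $K(I)>\gamma|I|/2$. It also contains an end cell of $\widehat R$. By Claim 4(2), outside an event of probability $O(\mu^2)$, all irreducible intervals that meet $\widehat R$ are shorter than $L$. We assume this below. These intervals then contain no edit of another run.

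Let $D=d(X,y^{\mathcal R\cup\{R\}})-d(X,y^{\mathcal R})\in\{-1,1\}$. A decomposition for $y^{\mathcal R}$ avoids $\widehat R$. If $R$ is hit, we can add to it the interval $\widehat R$, which has saving $2$ for the new candidate. So $D=-1$.

Conversely, suppose that $D=-1$ and $R$ is not hit. The total saving has increased, so a decomposition for $y^{\mathcal R\cup\{R\}}$ has a member $I$ that contains the edit of $R$. This is its only edit, so $y_I$ with this edit is a subsequence of $X_I$.

Extend $I$ to the interval $J$ consisting of $\widehat R$, the $L$ cells after it, and the $L+1$ cells before it, as far as they exist. Write $y_J=a\,\alpha^{|R|}\,b$. Then $a\,\alpha^{|R|+1}b\preceq X_J$. Between the two neighbors of $R$, the word $X$ has only $|R|$ copies of $\alpha$. So one of the $|R|+1$ copies is embedded beyond a neighbor.

If this happens on the right, write $b=\beta u^+$ with $\beta\ne\alpha$. Then $\alpha\beta u^+\preceq X_{u^+}$. If it happens on the left, reversing the words and appending $\#$ gives the same type of event for $u^-$. Reversal preserves the distribution of the insertions. Lemma 15 bounds the probabilities of both events. Outside them, $D=-1$ exactly when $R$ is hit, and the lemma follows. ∎

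### C. The ML\* Decoder

**Theorem 20.** *Fix $q\ge2$ and let $k^*=(q\ln2)\,n/\log_qn$. There is $\eta_0>0$, depending only on $q$, such that for every fixed $\varepsilon\in(0,1)$ and every $k=k(n)\ge1$, the following hold with probability $1-o(1)$ over the output $y$ of $k\text{-}\mathsf{Del}$, as $n\to\infty$.*

1. *If $k\le(1-\varepsilon)k^*$, then $y$ is the unique minimizer of $f_y$.*
2. *If $(1+\varepsilon)k^*\le k\le n/2$, then $y$ is not a minimizer of $f_y$.*
3. *If $k\le(1+\eta_0)k^*$, then every minimizer has the form $y^{\mathcal R}$. The set $\mathcal R$ contains every run of length at least $(1+\varepsilon)(q\ln2)n/k$, and no run of length at most $(1-\varepsilon)(q\ln2)n/k$.*

*Proof:* With high probability, the longest run of $y$ has length $(1+o(1))\log_qn$. The upper bound is a union bound, and the lower bound follows by examining disjoint blocks.

Suppose first that $k\le\sqrt n$, and take $\Lambda=\lceil2\log_qn\rceil$. By Claim 7, $B_\Lambda(y)=0$ with high probability. Lemma 9 and (1) then give $f_y(z)\ge k+(1-o(1))d(y,z)$ for all $z$. This proves parts 1 and 3 in this range.

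Let $\eta_0=\eta/4$, and suppose that $\sqrt n<k\le(1+\eta_0)k^*$. Then $\mu\to0$, $k\to\infty$, and
$$r^*=(1+o(1))(q\ln 2)\frac nk=(1+o(1))\frac{k^*}k\log_qn .$$
Claim 17 gives $B(y)=0$ with high probability. By Lemma 18, every minimizer equals $y^{\mathcal R}$ for a set $\mathcal R$ of large runs. By Lemma 19 and Claim 4(3), prolonging a large run $R$ changes $f_y$ by
$$1-2P_R+o(1)=2^{1-|R|/r^*}-1+o(1),$$
whichever other large runs are prolonged. The sign of this expression proves part 3. If $k\le(1-\varepsilon)k^*$, every run has length at most $(1-\varepsilon+o(1))r^*$. Then $\mathcal R$ is empty, which proves part 1.

For part 2, let $r=\lceil(1-\varepsilon/3)\log_qn\rceil$. With high probability, $y$ has a run of some symbol $\alpha$ of length at least $r$. Prolonging it lowers the distance by one if it is hit, and raises it by at most one otherwise.

By exchangeability, the probability that it is not hit is at most the probability that the first $r$ cells receive no $\alpha$. Every insertion among the first $r$ positions of $X$ lies in these cells. Comparing sampling with and without replacement, this probability is at most
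$$\Big(1-\frac k{qn}\Big)^r+O(r^2/n)\le2^{-(1+\varepsilon)(1-\varepsilon/3)}+o(1)<\frac12 .$$
So the prolonged word is strictly better than $y$. ∎

## VII. The Deletion Channel

At a constant deletion probability, exceptional cells have positive density. By Claim 17, however, they are exponentially rarer than the runs that are worth prolonging. This is enough to find the asymptotics of the optimal gain. With $\rho$ as in Definition 2, let
$$G(p)=p\,q^{-\lceil\rho\rceil-1}\Big(1+(q-1)(\lceil\rho\rceil-\rho)\Big).$$
Since $\rho=(q\ln2)/p+O(1)$, we have $G(p)=\Theta(p\,q^{-\rho})=\Theta(p\,q^{-(q\ln2)/p})$.

**Theorem 21.** *Fix $q\ge2$. For $\mathsf{Del}(p)$, as $n\to\infty$ and then $p\to0$,*
$$\mathsf P_{\rm err}(\mathcal D_{\mathsf{ML}^*})=p-(1+o(1))G(p)\qquad\text{and}\qquad\mathsf P_{\rm err}(\mathcal D_{\rm Run})=p-(1+o(1))G(p).$$

*Proof:* Condition on the number $k$ of deletions. We have $\mathbb Ek=pn$ and $k/n\to p$ in probability, and the conditional normalized distances of both decoders are bounded. So it suffices to estimate the expected gain $\mathbb E[k-f_y(\mathcal D(y))]/n$ along sequences with $k/n\to p$. Along them, $\mu\to\mu_0=p/(1-p)$ and $r^*=\rho+O(1)$.

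As $n\to\infty$, any fixed number of the $K_i$ become independent geometric variables of mean $\mu_0$. Thus, for a run $R$ of length $r$,
$$2P_R-1\longrightarrow\varphi_r:=1-2\Big(1+\frac{\mu_0}q\Big)^{-r-1}=1-\Big(1+\frac{\mu_0}q\Big)^{\rho-r}.$$
The expected number of runs of length $r$, divided by $n$, is at most $q^{1-r}$ and tends to $w_r=(1-p)(q-1)^2q^{-r-1}$. For $r\ge\rho$, we have $\varphi_r=(1+O(p))(r-\rho)p/q+O(p^2(r-\rho)^2)$. Writing $t_+=\max\{t,0\}$ and summing the geometric series,
$$\sum_rw_r(\varphi_r)_+=(1+o(1))\,p\,(q-1)^2q^{-\lceil\rho\rceil-2}\sum_{j\ge0}q^{-j}\big(j+\lceil\rho\rceil-\rho\big)=(1+o(1))G(p).\tag{7}$$

**The run decoder.** Consider the prolonged runs that are hit and are not adjacent to another prolonged run. Their intervals $\widehat R$ are disjoint, and each has saving $2$. The expected number of prolonged runs adjacent to another one is $O(nq^{-2\rho})$. By (1), the limiting gain is at least the sum in (7) minus $O(q^{-2\rho})$. This is $(1+o(1))G(p)$.

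**An arbitrary decoder.** Apply Lemma 18, and then add the runs of $\mathcal R$ one at a time. At most $2B(y)$ runs have an exceptional cell in $\widehat R$, and each changes $f_y$ by at most one. Lemma 19 applies to the others. Hence, for every $z$,
$$k-f_y(z)\le3B(y)+\sum_{R\text{ large},\ |R|<L}\big(2P_R-1+\zeta\mu(T_R+1)\big)_+,\tag{8}$$
where, for large $n$, we may take $\zeta=\zeta(p)$ with $\zeta\to0$ as $p\to0$. By Claim 17,
$$\mathbb EB(y)/n\le q^{-(1+\eta/2)r^*}=o(G(p)).$$

The event that a given interval is a run involves only that interval and its two neighbors. Conditioned on it, the symbols of $u^+$ and $u^-$ other than $\#$ are still independent and uniform. Claim 7 therefore gives $\Pr\{T_R\ge t\}=O(q^{-3t/4})$.

For $r<\rho$, we have $\varphi_r\le-(\rho-r)\mu_0/(2q)$. Consequently,
$$\big(\varphi_r+\zeta\mu_0(t+1)\big)_+-(\varphi_r)_+\le\zeta\mu_0(t+1)\cdot\mathbf 1\{r\ge\rho-2q\zeta(t+1)\}.$$
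In the limit, the expectation of the sum in (8), divided by $n$, thus exceeds the sum in (7) by at most
$$O\Big(\zeta\mu_0\,q^{-\rho}\sum_{t\ge0}(t+1)\,q^{2q\zeta(t+1)-3t/4}\Big)=O(\zeta\,p\,q^{-\rho})=o(G(p)).$$
So no decoder gains more than $(1+o(1))G(p)$. The ML\* decoder gains at least as much as the run decoder, and both assertions follow. ∎

The lazy decoder has expected normalized distance $p$ on every input, and a worst-case input is at least as hard as a random one. Theorem 21 therefore also shows that, in the same limit, the optimal worst-case expected normalized distance lies between $p-(1+o(1))G(p)$ and $p$.

## VIII. Conclusion

For a uniformly random input, lazy decoding is exactly optimal on typical outputs up to the sharp threshold $(q\ln2)n/\log_qn$. At small deletion probability, prolonging long runs accounts for asymptotically all of the possible improvement on it. The results are asymptotic, and the constant $\eta_0$ given by the proof is very small. The following problems remain open.

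1. Find the largest constant $C$ such that, for $k\le Ck^*$, the ML\* decoder on typical outputs only lengthens runs.
2. Characterize the ML\* decoder on every output for fixed $k$, including periodic outputs such as the one in Example 1.
3. Determine the order of the optimal gain over lazy decoding for worst-case inputs.
4. Extend the results to proper subcodes of $\Sigma_q^n$, and to channels that also insert and substitute symbols.

## Appendix

Below, $(a)_j=a(a-1)\cdots(a-j+1)$, and $\mathsf H$ is the binary entropy function.

*Proof of Claim 4:* Let $|I|=\ell$. The vector $(K_i)$ is distributed as the color counts of $k$ draws from a Pólya urn that starts with one ball of each of $N$ colors. Hence
$$\mathbb E\binom{K(I)}j=\binom kj\frac{\ell(\ell+1)\cdots(\ell+j-1)}{N(N+1)\cdots(N+j-1)}\le\binom{\ell+j-1}j\mu^j .$$
Taking $j=1,2$ gives part 1.

The same bound gives $\Pr\{K(I)=s\}\le2^{\ell+s}\mu^s$. At most $(s/\tau)^2$ intervals of length at most $s/\tau$ contain $c$. So the sum in part 2 is at most
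$$\sum_{s\ge j}\frac{s^3}{\tau^{2}}\big(2^{1+1/\tau}\mu\big)^s=O_\tau(\mu^j).$$

For part 3, we may assume that $I=[\ell]$. Note that $\ell/N\le A/k\to0$. For fixed $j$, the probability that $j$ specified cells receive one insertion each, and the other cells of $I$ receive none, is
$$\frac{(k)_j\,(n-k)_\ell}{(n)_{\ell+j}}=\frac{(k)_j}{(n-\ell)_j}\prod_{t=0}^{\ell-1}\Big(1-\frac k{n-t}\Big)=(1+o(1))\,\mu^je^{-\mu\ell}.$$
The independent model gives the same expression. In both models the number of insertions has mean at most $A$, and the inserted symbols are independent and uniform. Truncating the number of insertions at a large constant proves part 3. ∎

*Proof of Claim 7:* Replacing each matched pair $(i,j)$ by $(\min\{i,j\},\max\{i,j\})$ preserves the order of the pairs. So we may assume that $i<j$ in every pair. The first position of a word then occurs in at most one pair, and so does the last. Removing either position therefore does not increase $\sigma$. Concatenating alignments gives $\sigma(ww')\le\sigma(w)+\sigma(w')$. These two facts give the covering inequality. Matching each position to the next shows that a run has self-distance $1$.

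For part 2, let $\ell=|I|$ and $s=\lfloor\gamma\ell\rfloor$. There are at most $\binom\ell s^2$ choices of $\ell-s$ ordered pairs forming an alignment. Each choice forces $\ell-s$ distinct positions to repeat earlier symbols, and the end marker cannot do so. The probability is therefore at most $2^{2\mathsf H(\gamma)\ell}q^{-(1-\gamma)\ell}$. This is at most $q^{-(1-\delta)\ell}$ for small $\gamma$. ∎

*Proof of Claim 17:* By Claim 7, a given cell lies in a repetitive interval with probability at most
$$\sum_{\ell\ge L}\ell q^{-3\ell/4}=O(Lq^{-3r^*/2}).$$

An interval of length at most $3L$ has at most $3L/h$ runs of length at least $h$. Their first and last cells can be chosen in at most $2^{6L\mathsf H(1/h)}$ ways. A choice of total length $t$ is realized with probability at most $q^{-(1-1/h)t}$. Since $L\le3r^*$, for a sufficiently large constant $h$ the interval is crowded with probability at most $q^{-(1+3\eta/4)r^*}$.

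A cell lies in at most $9L^2$ intervals of length at most $3L$. For small $\mu$, it is therefore exceptional with probability at most $q^{-(1+\eta/2)r^*}$. ∎

## References

[1] O. Sabary, D. Bar-Lev, Y. Gershon, A. Yucovich, and E. Yaakobi, "On the decoding error weight of one or two deletion channels," arXiv:2201.02466.

[2] D. Bar-Lev, Y. Gershon, O. Sabary, and E. Yaakobi, "Decoding for optimal expected normalized distance over the $t$-deletion channel," in *Proc. IEEE ISIT*, 2021.

[3] T. Batu, S. Kannan, S. Khanna, and A. McGregor, "Reconstructing strings from random traces," in *Proc. SODA*, 2004.

[4] A. Burudgunte, P. Valiant, and H. Wang, "Quasipolynomial trace reconstruction," arXiv:2607.04073.

[5] Z. Chase and Y. Peres, "Approximate trace reconstruction of random strings from a constant number of traces," arXiv:2107.06454.

[6] X. Chen, A. De, C. H. Lee, R. A. Servedio, and S. Sinha, "Near-optimal average-case approximate trace reconstruction from few traces," in *Proc. SODA*, 2022; arXiv:2107.11530.

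[7] D. Chakraborty, D. Das, and R. Krauthgamer, "Approximate trace reconstruction via median string (in average-case)," arXiv:2107.09497.

[8] X. Chen, A. De, C. H. Lee, R. A. Servedio, and S. Sinha, "Approximate trace reconstruction from a single trace," in *Proc. SODA*, 2023; arXiv:2211.03292.

[9] A. Cassis, T. Kociumaka, and P. Wellnitz, "Optimal algorithms for bounded weighted edit distance," in *Proc. FOCS*, 2023; arXiv:2305.06659.

[10] D. Das, J. Gilbert, M. Hajiaghayi, T. Kociumaka, and B. Saha, "Weighted edit distance computation: Strings, trees, and Dyck," in *Proc. STOC*, 2023.

[11] R. Schlüter, M. Nussbaum-Thom, and H. Ney, "Does the cost function matter in Bayes decision rule?" *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 34, no. 2, 2012.

[12] N. J. Fine and H. S. Wilf, "Uniqueness theorems for periodic functions," *Proc. Amer. Math. Soc.*, vol. 16, pp. 109–114, 1965.
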